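# The Splitting Time of a Sample Covariance Matrix and the Exponentially Small Bias of the Jackknife

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mestre's estimator of covariance eigenvalues subtracts an auxiliary root from each sample eigenvalue. It is consistent in high dimension when the sample size exceeds a splitting threshold. We ask what happens if one subtracts instead the eigenvalue obtained by deleting an observation. For complex Gaussian data, the eigenvalue increments caused by new observations can be coupled with the measurements of an oracle that knows the true eigenvectors, so that cluster sums agree exactly after a random time. We bound the tail of this time explicitly, for every dimension and covariance matrix. The bound becomes nontrivial precisely at Mestre's threshold. Above it, the ordinary jackknife therefore has exponentially small bias, even when the dimension is comparable to the sample size. For proportionally growing multiplicities, the jackknife has the same limiting fluctuations as Mestre's estimator above the threshold, and both are inconsistent below it, with a bias that we compute.

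**Index Terms**—Eigenvalues, G-estimation, jackknife, last passage percolation, sample covariance matrix.

## I. INTRODUCTION

Sample eigenvalues are heavily biased when the number of observations is comparable to their dimension. Unlike random error, this bias survives the averaging of estimates over sensors, frequency bins or blocks of data. It is therefore useful to know how completely it can be removed.

Let $y(1),y(2),\ldots$ be independent and identically distributed (i.i.d.) centered observations in $\mathbb C^M$. Their covariance matrix $R$ has eigenvalues $0<\gamma_1\le\cdots\le\gamma_M$, repeated according to multiplicity. Write
$$W_n=\sum_{k=1}^n y(k)y(k)^H,\qquad \hat R=W_N/N,$$
and denote their increasingly ordered eigenvalues by $\lambda_k(n)$ and $\hat\lambda_k$. For a Hermitian matrix $A$, let $S_l(A)$ be the sum of its $l$ smallest eigenvalues, and $T_l(A)$ the corresponding part of its spectral decomposition.

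We call $l$ a *cut* if $\gamma_l<\gamma_{l+1}$, and regard $0$ and $M$ as trivial cuts. Consecutive cuts $l<l'$ enclose an eigenvalue $\gamma$ with multiplicity $K=l'-l$ and eigenprojection $P$, and
$$K\gamma=S_{l'}(R)-S_l(R),\qquad \gamma P=T_{l'}(R)-T_l(R).$$
In this notation, Mestre's eigenvalue estimator [1] is
$$\hat S^G_l=N\sum_{k\le l}(\hat\lambda_k-\hat\mu_k),\qquad \prod_{k=1}^M\frac{z-\hat\mu_k}{z-\hat\lambda_k}=1-\frac1N\sum_{k=1}^M\frac{\hat\lambda_k}{\hat\lambda_k-z},\tag{1}$$
where $\hat\mu_1\le\cdots\le\hat\mu_M$. Its consistency is proved in [1] when $N$ exceeds, by an amount proportional to $M$, the thresholds
$$N_l=\min_{\gamma_l<f<\gamma_{l+1}}\sum_{i=1}^M q_i(f),\qquad q_i(f)=\frac{\gamma_i^2}{(\gamma_i-f)^2}\tag{2}$$
of the adjacent cuts.

The $\hat\mu_k$ are the roots of the average characteristic polynomial of the $N$ matrices $(W_N-y(j)y(j)^H)/N$; see (17) below. If we average the roots instead of the polynomials, we obtain
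$$\hat S^J_l=S_l(W_N)-\frac1N\sum_{j=1}^N S_l\big(W_N-y(j)y(j)^H\big).\tag{3}$$
This is Quenouille's jackknife [2] applied to $S_l(\hat R)$. We define $\hat T^J_l$ in the same way, with $T_l$ in place of $S_l$.

*Problem statement:* For finite $M$ and $N$, determine what the eigenvalue changes in (3) measure, and what the threshold (2) means for them.

Earlier work controls the bias asymptotically or to polynomial order. Lawley [3] expanded it in powers of $1/N$ for fixed $M$. Koltchinskii's jackknife-type estimators of trace functionals [4] gain powers of the ratio of effective rank to sample size, which is not small here. In proportional dimension, the bootstrap of sample eigenvalues can fail [5]. Yao, Couillet, Najim and Debbah [6] proved a centered central limit theorem, at rate $1/N$, for the eigenvalue estimates given by (1). Other estimators avoid the splitting condition [7], [8]. We know of no earlier exponential bias bound for an eigenvalue estimator in this regime.

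Our approach uses the correspondence between complex Wishart matrices and last passage percolation, in the form proved by Dieker and Warren [9]. Baik, Ben Arous and Péché [10] used percolation to interpret the transition of the largest eigenvalue. The closest work in method is that of Emrah, Janjigian and Seppäläinen [11], who bound exit points of a single geodesic through a change of measure and an exact generating function. Here we need arbitrarily many disjoint paths, arbitrary rates, and a bound that locates (2) exactly.

Section II collects the known facts that we use, and Section III states the results. Section IV proves the main bound. Section V gives examples and Section VI concludes. The remaining proofs are in the appendices.

## II. PRELIMINARIES

The following assumption holds throughout.

**(As1)** The observations are circularly symmetric complex Gaussian.

Consider a nonnegative array $(w_{i,n})$ with rows $1\le i\le m$ and columns $n\ge1$. Put $X_i(n)=\sum_{k\le n}w_{i,k}$, and write $\nabla F(n)=F(n)-F(n-1)$. A *chain* is a sequence of sites that is nondecreasing in both coordinates. Let $G^j_k(n)$ be the largest weight of a union of $k$ chains in the first $j$ rows and $n$ columns. Define
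$$S^j_l=G^j_j-G^j_{j-l},\qquad x^j_l=S^j_l-S^j_{l-1},\qquad x_0^j=0 .$$
We call $x^m=(x^m_1,\ldots,x^m_m)$ the *shape process* of the array.

**Proposition 1:**

1) The interlacing inequalities $x^j_r\le x^{j-1}_r\le x^j_{r+1}$ hold, and for $1\le r<j$,
$$x^j_r(n)=\max\{x^j_r(n-1),x^{j-1}_{r-1}(n)\}+\min\{x^j_{r+1}(n-1),x^{j-1}_r(n)\}-x^{j-1}_r(n-1).\tag{4}$$
For $k\le\min(j,n)$, the chains defining $G_k^j(n)$ may be taken to be disjoint lattice paths from $(1,p)$ to $(j,n-k+p)$, $1\le p\le k$.

2) The shape process is a function of the shape processes of the first $l$ rows and of the remaining rows.

3) Let the $w_{i,n}$ be independent exponentials with rates $a_i$. Then the shape process has the law of the eigenvalue process of $(W_n)$ for $R=\mathrm{diag}(1/a_1,\ldots,1/a_m)$. For $n\ge m$, conditionally on $x^m(n)$, the interlacing pattern $(x^j_r(n))$ has density proportional to $\exp(-\sum_i a_iX_i(n))$, where $X_i=\sum_r x^i_r-\sum_r x^{i-1}_r$.

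*Proof:* For integer arrays, 1) consists of Greene's theorem and Fomin's local rule for the Robinson–Schensted–Knuth correspondence, and 2) says that the insertion tableau of a concatenation is the product of the two tableaux [12], [13]. Homogeneity and continuity extend these to real arrays. For 3), see [9, Theorem 3.1 and Section 4]. ∎

Only Theorem 3 needs an asymptotic assumption.

**(As2)** As $N\to\infty$, the distinct eigenvalues of $R$ stay fixed and their multiplicities divided by $N$ have positive limits. The cut $l$ separates two fixed consecutive values, and $(M-l)/N\to\kappa<1$.

The last restriction is natural, since both (1) and (3) vanish when $M-l\ge N$. Let $H$ be the limit of the measure that gives mass $1/N$ to each $\gamma_i$, and let $\nu=\lim N_l/N$. Let $\Gamma=N^{-1}[y(i)^Hy(j)]_{i,j\le N}$ be the Gram matrix, and put
$$\Phi(f)=f\Big(1+\int\frac{\gamma\,dH(\gamma)}{f-\gamma}\Big).$$

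**Proposition 2:** Under (As2), the spectral distribution of $\Gamma$ converges almost surely. The limit has Stieltjes transform $-1/f(z)$, where $f(z)\in\mathbb C^+$ solves $\Phi(f)=z$ for $z\in\mathbb C^+$. This solution extends continuously to $z\in(0,\infty)$.

If $f_0\in(\gamma_l,\gamma_{l+1})$ and $\Phi'(f_0)>0$, then $x_0=\Phi(f_0)$ is positive and $f(x_0)=f_0$. Moreover, a fixed neighborhood of $x_0$ lies in $(\hat\lambda_l,\hat\lambda_{l+1})$ for all large $N$, almost surely.

*Proof:* See [1, Sections II and IV] and [14]. ∎

## III. MAIN RESULT

For a nontrivial cut $l$, define
$$\varepsilon_l(n)=\inf_{f,u}\ \frac{(1-u)^n}{\prod_{i=1}^M\big(1-u\,q_i(f)\big)},\tag{5}$$
where $\gamma_l<f<\gamma_{l+1}$ and $0\le u<1/\max_i q_i(f)$. Set $\varepsilon_0=\varepsilon_M=0$.

**Theorem 1:** Let $M$ and $R$ be arbitrary. On an extension of the probability space, there are independent exponential variables $w_{i,n}$ with means $\gamma_i$ such that
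$$S_l(W_n)-S_l(W_{n-1})\le\sum_{i\le l}w_{i,n}\qquad\text{for all } l \text{ and } n,\tag{6}$$
with equality for $l=M$. For each nontrivial cut, the *splitting time* $\tau_l$, defined as the last $n$ at which (6) is strict, satisfies
$$\mathbb P(\tau_l>n)\le\varepsilon_l(n),\qquad n\ge0.\tag{7}$$

*Proof:* See Section IV. ∎

*Remark 1:* The logarithm of the ratio in (5) has slope $\sum_iq_i(f)-n$ at $u=0$. Hence $\varepsilon_l(n)<1$ as soon as $n>N_l$. Quantitatively, with $\delta_l=(\gamma_{l+1}-\gamma_l)/(\gamma_{l+1}+\gamma_l)$,
$$\varepsilon_l(n)\le\exp\Big\{-\frac{n\,\delta_l^2}{256}\Big(1-\frac{N_l}{n}\Big)^4\Big\},\qquad n>N_l.\tag{8}$$
To see this, put $\beta=(1-N_l/n)/4$. Move the minimizer in (2) a fraction $\beta$ of the way to the harmonic mean of $\gamma_l$ and $\gamma_{l+1}$, at which $\max_iq_i=\delta_l^{-2}$. Each $q_i^{-1/2}$ is affine in $f$, so the new point satisfies $\sum_i q_i\le N_l/(1-\beta)^2$ and $q_i\le(\beta\delta_l)^{-2}$. Taking $u=\beta^3\delta_l^2$ gives
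$$\log\varepsilon_l(n)\le-un+uN_l/(1-\beta)^3\le-u\beta n.$$

An oracle that knows $P$ can measure the i.i.d. variables $\|Py(r)\|^2$, which are distributed as $\sum_{l<i\le l'}w_{i,r}$. Subtracting (6) at two cuts therefore gives the following.

**Corollary 1:** Let $l<l'$ be consecutive cuts. The law of the entire sequence
$$\Big(\sum_{l<k\le l'}[\lambda_k(r)-\lambda_k(r-1)]\Big)_{r>n}$$
is within total variation distance $\varepsilon_l(n)+\varepsilon_{l'}(n)$ of the law of $(\|Py(r)\|^2)_{r>n}$. In particular, $\gamma^{-1}\sum_{l<k\le l'}[\lambda_k(N)-\lambda_k(n)]$ is within this distance of a standard gamma variable with shape $K(N-n)$.

We turn to the jackknife. Write $\psi(p)=p\log(e/p)$, and let $\|\cdot\|_1$ be the trace norm.

**Theorem 2:** For every $M$, $N$, $R$ and nontrivial cut $l$,
$$0\le S_l(R)-\mathbb E\hat S^J_l\le S_l(R)\,\psi\big(\varepsilon_l(N-1)\big),\tag{9}$$
$$\big\|\mathbb E\hat T^J_l-T_l(R)\big\|_1\le N\,\mathrm{tr}(R)\,\psi\big(\varepsilon_l(N-1)\big).\tag{10}$$
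For fixed $R$, the exponential rates in (7) and (9) are exact: the $N$th roots of $\mathbb P(\tau_l>N)$, of $\varepsilon_l(N)$ and of the bias in (9) all tend to $1-\delta_l^2$.

*Proof:* See Appendix III. ∎

The jackknife is designed to cancel one term of a bias expansion. By (8) and (9), here it leaves no term of any polynomial order, whatever the dimension. No estimator can be exactly unbiased for all $R$, since its expectation would be real analytic in $R$ and $S_l(R)$ is not.

Our last theorem shows that this improvement leaves the limiting fluctuations unchanged, and that the threshold cannot be lowered.

**Theorem 3:** Assume (As2).

a) If $\nu<1$, then $\hat S^J_l-\hat S^G_l=O_P(N^{-1/2})$.

b) If $\nu>1$, then $(S_l(R)-\hat S^J_l)/N$ and $(S_l(R)-\hat S^G_l)/N$ converge in $L^1$ to the same constant $B>0$, given in (21). Moreover, $\mathbb P(\tau_l\ge N)\to1$.

*Proof:* See Appendix IV. ∎

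*Remark 2:* When all clusters split, the two eigenvalue estimates differ by $O_P(N^{-3/2})$. The jackknife thus obeys the central limit theorem of [6] with the same covariance. Also, (8) and part b) show that $\tau_l/N_l\to1$ in probability as the multiplicities grow proportionally. Mestre's threshold is therefore the first-order value of the splitting time.

## IV. PROOF OF THEOREM 1

For an array as in Section II, define the deficits
$$D_{l,j}(n)=\sum_{i\le l}X_i(n)-S^j_l(n),\qquad 0\le l\le j\le m .$$
Then $D_{0,j}=D_{j,j}=0$ and
$$x^j_l=X_l+D_{l-1,j}-D_{l,j}.\tag{11}$$
Summing (4) over $r\le l$ gives, for $1\le l<j$,
$$\nabla D_{l,j}(n)=\nabla D_{l,j-1}(n)+\big(x^{j-1}_l(n)-x^j_{l+1}(n-1)\big)^+.\tag{12}$$
In particular, $0\le\nabla D_{l,j}\le\nabla D_{l,m}$.

By Proposition 1, we can realize the eigenvalue process of $(W_n)$ as the shape process of an exponential array with $m=M$ and rates $1/\gamma_i$. This proves (6), and identifies $\tau_l$ as the last time that $D_{l,M}$ increases.

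To prove (7), we insert two auxiliary rows whose means lie inside the gap, and then change their rates. The first step rests on a deterministic comparison.

**Lemma 1:** Add a row before the first row or after the last row, keeping the cut between the same two original rows. No increment of the deficit at that cut decreases.

*Proof:* See Appendix I. ∎

Assume for now that the $\gamma_i$ are distinct. Fix admissible $f$ and $u>0$ in (5), and put
$$b=1/f,\qquad t=b\sqrt u,\qquad d_i=|1/\gamma_i-b|.$$
Since $q_i=b^2/d_i^2$, we have $t<\min_i d_i<b$. Add a first row of rate $b+t$ and a last row of rate $b-t$. The array now has $m=M+2$ rows, with the cut at $L=l+1$. By Lemma 1, it suffices to bound the last time $\tau$ at which $D_{L,m}$ increases.

By Proposition 1, the process $D_{L,m}$ is a function of the two independent shape processes on either side of the cut. The law of each is symmetric in its rates. We may therefore reorder the rows on each side so that
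$$a_1>\cdots>a_m,\qquad a_L=b+t,\qquad a_{L+1}=b-t.$$
For $0<v\le t$, let $\mathbb P_v$ be the law of this array with $t$ replaced by $v$.

**Lemma 2:** For any exponential array with strictly decreasing rates, the deficits converge almost surely, and
$$D_{l,j}(\infty)=\sum_{r\le l<i\le j}\xi_{r,i},$$
where the $\xi_{r,i}$, $r<i$, are independent exponentials with rates $a_r-a_i$.

*Proof:* See Appendix II. A Brownian analogue appears in [15]. ∎

Introduce the random walk and the random variable
$$Y(n)=X_{L+1}(n-1)-X_L(n),$$
$$V=\max_{L<j\le m}\big[D_{L-1,j-1}+D_{L+1,j}-D_{L,j-1}-D_{L,j}\big](\infty).$$

**Lemma 3:** Under $\mathbb P_v$, almost surely $\tau<\infty$ and $Y(\tau)\le V$.

*Proof:* Suppose that $\nabla D_{L,m}(n)>0$, and take the smallest $j>L$ with $\nabla D_{L,j}(n)>0$. By (12),
$$x^{j-1}_L(n)-x^j_{L+1}(n-1)=\nabla D_{L,j}(n).$$
Substituting (11) gives
$$Y(n)=D_{L-1,j-1}(n)+D_{L+1,j}(n-1)-D_{L,j-1}(n)-D_{L,j}(n).\tag{13}$$
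The right side is bounded in $n$ by Lemma 2, whereas $Y$ has positive drift. Hence $\tau<\infty$. At $n=\tau$, the two subtracted terms in (13) have reached their limits, and the other two are at most their limits. ∎

Although $V$ is a maximum, its generating function factorizes.

**Lemma 4:** For $0<v<t$ and $s=t-v$,
$$\mathbb E_v e^{sV}=\frac{2v}{2v+s}\prod_{i=1}^M\frac{d_i^2-v^2}{d_i^2-t^2}.\tag{14}$$

*Proof:* See Appendix II. ∎

Let $\mathcal G_k$ be generated by all weights in the first $k$ columns except $w_{L+1,k}$. By (4) and induction on $j\ge L$, the variables $x^j_r(k)$ with $r\le L$ are $\mathcal G_k$-measurable. Thus
$$\sigma=\inf\{k>n:\nabla D_{L,m}(k)>0\}$$
is a stopping time, and $\{\sigma<\infty\}=\{\tau>n\}$. On $\mathcal G_k$, the likelihood ratio is
$$\frac{d\mathbb P_t}{d\mathbb P_v}=\frac{b+t}{b+v}\,\rho^{k-1}e^{sY(k)},\qquad \rho=\frac{b^2-t^2}{b^2-v^2}<1 .$$
Summing over the values of $\sigma$, we obtain
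$$\mathbb P_t(\tau>n)\le\frac{b+t}{b+v}\,\rho^n\,\mathbb E_v\big[e^{sY(\sigma)};\sigma<\infty\big].\tag{15}$$

Put $\Omega_k=\sup_{r\ge k}(Y(k)-Y(r))$. This variable is independent of $\mathcal G_k$, and its law does not depend on $k$. The array formed by rows $L$ and $L+1$ alone has deficit $\max_{k\le n}(-Y(k))$ at time $n$. The limit of this deficit is $w_{L,1}+\Omega_1$, which is exponential with rate $2v$ by Lemma 2. The two summands are independent, so
$$\mathbb E_v e^{-s\Omega_1}=\frac{2v}{2v+s}\cdot\frac{b+t}{b+v}.\tag{16}$$

On $\{\sigma<\infty\}$ we have $\tau\ge\sigma$, and Lemma 3 gives $V\ge Y(\tau)\ge Y(\sigma)-\Omega_\sigma$. Consequently,
$$\mathbb E_ve^{sV}\ge\mathbb E_v\big[e^{sY(\sigma)};\sigma<\infty\big]\;\mathbb E_ve^{-s\Omega_1}.$$
We combine this inequality with (14)–(16). The prefactors cancel, leaving
$$\mathbb P_t(\tau>n)\le\Big(\frac{b^2-t^2}{b^2-v^2}\Big)^n\prod_{i=1}^M\frac{d_i^2-v^2}{d_i^2-t^2}.$$
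As $v\downarrow0$, the right side tends to the ratio in (5).

It remains to allow repeated eigenvalues. Write $w_{i,k}=\gamma_i\zeta_{i,k}$ with fixed standard exponentials $\zeta_{i,k}$. Each $\nabla D_{l,M}(k)$ is continuous in $(\gamma_i)$, so the indicator of $\{\tau_l>n\}$ is lower semicontinuous. Approximation by distinct eigenvalues and Fatou's lemma give the bound for each admissible $(f,u)$. ∎

## V. NUMERICAL EVALUATION

The figures below come from evaluating our formulas; no new simulation was run.

*Above the threshold.* Let $R$ have eigenvalues $1$ and $4$, each with multiplicity $100$, so that $N_{100}\approx484.5$. Taking $f=2$, with $u=1/8$ and $u=5/32$ respectively, gives
$$\varepsilon_{100}(800)\le(7/8)^{700}\,2^{100}<4\times10^{-11},$$
$$\varepsilon_{100}(1000)\le(27/32)^{900}(8/3)^{100}<1.6\times10^{-24}.$$
With $M=200$ and $N=1001$, both jackknife eigenvalue estimates therefore have bias below $10^{-22}$.

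*Comparison with (1).* Mestre's estimator does not have exponentially small bias. Take $M=2$ and $\gamma_1<\gamma_2$, and put $\omega=\hat\lambda_1/(\hat\lambda_2-\hat\lambda_1)$. Equation (1) gives $\hat\gamma^G_2=\hat\lambda_2(1-\eta)$, where $\eta>0$ solves
$$(N-1)\eta=\omega-(1+\omega)\eta^2.$$
Given the eigenvalues, $[(\Gamma-x)^{-1}]_{NN}$ is a combination of the eigenvalues of $(\Gamma-x)^{-1}$ with weights proportional to i.i.d. exponentials. Computing the probability that it is positive, and using (17), gives
$$\mathbb E[\hat\gamma_2^J\mid\hat\lambda_1,\hat\lambda_2]=N\int_{\hat\lambda_1}^{\hat\lambda_2}\frac{x-\hat\lambda_1}{\hat\lambda_2-\hat\lambda_1}\Big(\frac{x}{\hat\lambda_2}\Big)^{N-2}dx=\hat\lambda_2\Big[1-\omega\,\frac{1-(\hat\lambda_1/\hat\lambda_2)^{N-1}}{N-1}\Big].$$
Both this quantity and $\hat\gamma_2^G$ lie in $[0,\mathrm{tr}\,\hat R]$, and $\hat R$ stays in a fixed neighborhood of $R$ outside an exponentially unlikely event. Subtracting and using (9), we find
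$$\mathbb E\hat\gamma_2^G-\gamma_2\sim\frac{\gamma_1^2\gamma_2^2}{(\gamma_2-\gamma_1)^3N^3}.$$

*Below the threshold.* The simulations in [1] show very little bias even when splitting fails. Theorem 3 says that the estimator is nevertheless inconsistent, and Remark 3 in Appendix IV explains why this is hard to see.

In [1, Table II], the eigenvalues $1,7,15,25$ have multiplicities $160,80,40,40$, with $N=1000$. The last cut has $N_l\approx1280$. Solving (18) gives $f\approx18.94+2.64\,\mathrm i$, and (21) gives biases of about $-0.013$ and $+0.013$ for the two largest eigenvalues. The predicted difference of their estimates is $10.027$, and the published means differ by $10.024$. Both published means lie about $0.01$ below our predictions. This common offset also appears in the published estimate of the trace, for which (1) is exactly unbiased.

## VI. CONCLUSION

The splitting threshold has a finite-sample meaning. Beyond it, with exponentially high probability, the sum of an eigenvalue cluster grows as it would if the true eigenspace were known. This gives a nearly exact gamma pivot and makes the ordinary jackknife almost unbiased.

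The proof uses the complex Gaussian structure, and we make no claim for other distributions. The threshold is sharp under (As2), but we have proved that the exponent in (5) is exact only for fixed $R$. For the matrix estimator $\hat T_l^J$, only the bias has been studied.

## APPENDIX I
## PROOF OF LEMMA 1

For a new last row, the claim follows from (12).

For a new first row, put $k=m-l$. Since $D_{l,m}=G^m_k-\sum_{i>l}X_i$, we must show that $\nabla G_k(n)$ does not decrease. This is clear for $n\le k$, when $k$ chains cover all sites. Let $n>k$.

Describe $k$ disjoint paths in the original array by the columns $e^i_p$ at which path $p$ leaves row $i$, with $e^0_p$ its starting column. The constraints and the weight are
$$e^{i-1}_p\le e^i_p<e^{i-1}_{p+1},\qquad \sum_{i,p}\big[X_i(e^i_p)-X_i(e^{i-1}_p-1)\big].$$
The entrywise minimum and maximum of two such families satisfy the constraints and have the same combined weight.

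Let $F(e,n)$ be the maximal weight with starting vector $e$ and final columns $n-k+p$, equal to $-\infty$ if there is no such family. Every starting vector dominates $e_*=(1,\ldots,k)$. Taking minima and maxima therefore gives
$$F(e,n)+F(e_*,n-1)\ge F(e,n-1)+F(e_*,n),$$
that is, $F(e,n)\ge F(e,n-1)+\nabla G^m_k(n)$.

In the enlarged array, the maximal weight is $\max_e[c(e)+F(e,n)]$, where the contribution $c(e)$ of the new row does not depend on $n$. Its increment is thus at least $\nabla G^m_k(n)$. ∎

## APPENDIX II
## PROOF OF LEMMAS 2 AND 4

*Lemma 2.* Put $\xi_{r,i}(n)=x^{i-1}_r(n)-x^i_r(n)\ge0$ for $r<i$. Telescoping gives $D_{l,j}(n)=\sum_{r\le l<i\le j}\xi_{r,i}(n)$. For fixed $x^m$, these variables are affine coordinates on the interlacing patterns, and (11) gives
$$\sum_ia_iX_i=\sum_ia_ix^m_i+\sum_{r<i}(a_r-a_i)\xi_{r,i}.$$
By Proposition 1, their conditional law is the stated product law, conditioned on interlacing.

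Interlacing holds whenever $\sum_{r<i}\xi_{r,i}\le\min_r(x^m_{r+1}-x^m_r)$. This minimum tends to infinity, because $x^m_r(n)/n\to1/a_r$ by the law of large numbers for Wishart matrices. Hence $\xi(n)$ converges in distribution to the product law.

The deficits are nondecreasing and tight, so they converge almost surely. So do the $\xi_{r,i}(n)$, which are fixed linear combinations of them. ∎

*Lemma 4.* Lemma 2 gives
$$V=\sum_{r<L}(\xi_{r,L}-\xi_{r,L+1})+U^*_m,\qquad U^*_j=\max_{L<i\le j}U_i,$$
where
$$U_j=-\xi_{L,L+1}+\sum_{i=L+2}^j(\xi_{L+1,i}-\xi_{L,i-1}).$$
Set $I_{L+1}=\xi_{L,L+1}$. For $j\ge L+2$, define
$$I_j=\xi_{L,j}+(I_{j-1}-\xi_{L+1,j})^+,\qquad J_j=\xi_{L,j}+(\xi_{L+1,j}-I_{j-1})^+,$$
$$C_j=\min(I_{j-1},\xi_{L+1,j}).$$
We claim that
$$I_j=U^*_j-U_j+\xi_{L,j},\qquad U^*_j=\sum_{i=L+2}^j(J_i-C_i)-I_j .$$
Both identities hold for $j=L+1$. The first identity at $j-1$ gives $U_j=U^*_{j-1}+\xi_{L+1,j}-I_{j-1}$. This implies the first identity at $j$, and also
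$$U^*_j-U^*_{j-1}=(\xi_{L+1,j}-I_{j-1})^+=J_j-C_j-I_j+I_{j-1},$$
which proves the second.

We now use Burke's property in the form of [16, Lemma 4.1]. If two independent exponentials have rates $\alpha$ and $\alpha'$, their minimum has rate $\alpha+\alpha'$ and is independent of their difference. The rate of $\xi_{L,j}$ is $2v$ plus the rate of $\xi_{L+1,j}$. It follows inductively that $(I_j,J_j,C_j)$ has the law of $(I_{j-1},\xi_{L+1,j},\xi_{L,j})$, and that $I_m$ and all the $J_j$ and $C_j$ are independent.

Thus $V$ is a sum of independent terms. One is $-I_m$, where $I_m$ has rate $2v$. Each of the $M$ original rows contributes an exponential of rate $d_i-v$ minus an exponential of rate $d_i+v$. Multiplying their generating functions gives (14). ∎

## APPENDIX III
## PROOF OF THEOREM 2

Let $A=\{\nabla D_{l,M}(N)>0\}$, so that $\mathbb P(A)\le\varepsilon_l(N-1)$. An exponential variable $w$ with mean $\gamma$ satisfies $\mathbb E[w1_A]\le\gamma\psi(\mathbb P(A))$, because the extremal event is an upper tail of $w$. By exchangeability,
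$$S_l(R)-\mathbb E\hat S^J_l=\mathbb E\,\nabla D_{l,M}(N).$$
Since $S_l(W_n)$ is nondecreasing, $0\le\nabla D_{l,M}(N)\le1_A\sum_{i\le l}w_{i,N}$. This proves (9).

For (10), take $R$ diagonal. Invariance under diagonal unitary matrices makes $\mathbb ET_l(W_n)$ diagonal. Write $W_n=R^{1/2}W^0_nR^{1/2}$, where the law of $W_n^0$ does not depend on $R$. The nonzero eigenvalues are almost surely simple, so first-order perturbation gives
$$[\mathbb ET_l(W_n)]_{ii}=\gamma_i\frac{\partial}{\partial\gamma_i}\mathbb ES_l(W_n).$$
In the array, $S^M_l(n)$ is the least weight of a set left uncovered by $M-l$ chains. Distinct finite sets have distinct weights almost surely, so the minimizing set $\mathcal U_n$ is unique. The same derivative is therefore the expected weight of $\mathcal U_n$ in row $i$. Both differentiations under the expectation are justified by integrable local Lipschitz bounds.

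Outside $A$, the sets $\mathcal U_N$ and $\mathcal U_{N-1}\cup\{(i,N):i\le l\}$ have equal weights, so they coincide. It follows that
$$\|\mathbb E\hat T^J_l-T_l(R)\|_1\le\mathbb E\Big[1_A\sum_{i\le M,\,k\le N}w_{i,k}\Big],$$
which gives (10).

Finally, fix $R$. Choosing $f$ as the harmonic mean of $\gamma_l,\gamma_{l+1}$ and letting $u\uparrow\delta_l^2$ gives $\limsup\varepsilon_l(N)^{1/N}\le1-\delta_l^2$.

For the lower bounds, Lemma 1 allows us to keep only rows $l$ and $l+1$. Their deficit increases at time $N$ exactly when the walk with steps $w_{l,k+1}-w_{l+1,k}$ sets a strict record at step $N-1$. If the sum of these steps is positive, some cyclic permutation of them ends in a strict record. By Cramér's theorem, the record probability is therefore at least $(1-\delta_l^2)^{N+o(N)}$. Given a record, the increase has mean $\gamma_l$ by memorylessness. This bounds both $\mathbb P(\tau_l\ge N)$ and the bias from below. ∎

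## APPENDIX IV
## PROOF OF THEOREM 3

Put $g_j(z)=[(\Gamma-z)^{-1}]_{jj}$ for $1\le j\le N$, and $g_0=N^{-1}\sum_{j\ge1} g_j$. Let $\mu_{k,j}$ be the ordered eigenvalues of $(W_N-y(j)y(j)^H)/N$, and set $\mu_{k,0}=\hat\mu_k$. Cramer's rule and (1) give, for $0\le j\le N$,
$$-zg_j(z)=\prod_{k=1}^M\frac{z-\mu_{k,j}}{z-\hat\lambda_k}=\exp\int\frac{\chi_j(x)\,dx}{z-x}.\tag{17}$$
Here $\chi_j$ is the indicator of the disjoint intervals $(\mu_{k,j},\hat\lambda_k)$, that is, Krein's spectral shift function. Define
$$Z_j=\sum_{k>l}(\hat\lambda_k-\mu_{k,j})=\int_{\hat\lambda_l}^\infty\chi_j(x)\,dx .$$
Then $\hat S^G_l=\mathrm{tr}\,\hat R-NZ_0$ and $\hat S^J_l=\mathrm{tr}\,\hat R-\sum_{j\ge1}Z_j$. Given its eigenvalues, $\Gamma$ has a Haar distributed eigenvector matrix $U$.

*Part a).* Since $\nu<1$, there is a point $x_0$ as in Proposition 2. Take a fixed circle $\mathcal C$, centered on the real axis, through $x_0$ and a point well to the right of the spectrum. Almost surely, $g_0\to-1/f$ uniformly near $\mathcal C$. Thus, for large $N$, $g_0$ is bounded away from zero there and $g_0(x_0)<0$.

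Condition on the eigenvalues and put $\epsilon_j=g_j/g_0-1$. Then $\epsilon_j(z)=[UA_zU^H]_{jj}$, where $A_z$ is diagonal, traceless and bounded near $\mathcal C$. Concentration on the sphere and Cauchy's formula give $\mathbb E\sup_{\mathcal C}|\epsilon_j|^p=O(N^{-p/2})$ for every $p\ge1$.

With probability tending to one, all $|\epsilon_j|$ are therefore at most $1/2$ on $\mathcal C$. On this event $g_j(x_0)<0$, so by (17) the circle encloses exactly the intervals with $k>l$. Hence
$$\hat S^G_l-\hat S^J_l=\sum_{j=1}^N(Z_j-Z_0)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\sum_{j=1}^N\log(1+\epsilon_j)\,dz .$$
The linear terms of the logarithms sum to zero, and the cubic remainders sum to $O_P(N^{-1/2})$. The quadratic terms satisfy
$$\mathbb E\sum_j\epsilon_j^2=\frac{\mathrm{tr}A_z^2}{N+1}=\frac N{N+1}\Big(\frac{g_0'}{g_0^2}-1\Big).$$
This is the derivative of a single-valued function, so its contour integral vanishes.

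As a function of $U$, the sum $\sum_j\epsilon_j^2$ has squared gradient at most a constant times $\sum_j|\epsilon_j|^2$, whose mean is $O(1)$. The Poincaré inequality on the unitary group has constant $O(1/N)$ [17]. The variance of the sum is thus $O(1/N)$, uniformly on $\mathcal C$, which proves a).

*Part b).* Choose $x>0$ such that the limiting spectral distribution of $\Gamma$ gives mass $\kappa$ to $(x,\infty)$. Differentiation using $z=\Phi(f(z))$ shows that $1/f(z)$ and $\log f(z)$ have the respective primitives
$$\frac zf+\log f+\int\log\frac{f-\gamma}{f}\,dH,\qquad z\log f-f-\int\gamma\log(f-\gamma)\,dH .$$
Both are real for large real $z$. Now write $f=f(x)$, $\theta=\arg f$ and $\theta_\gamma=\arg(f-\gamma)$, and put $Z=\pi^{-1}\int_x^\infty\arg f(x')\,dx'$. Taking imaginary parts of the primitives gives
$$\pi\kappa=-\frac{x\sin\theta}{|f|}+\theta+\int(\theta_\gamma-\theta)\,dH,\qquad x=\Phi(f),\tag{18}$$
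$$\pi Z=-x\theta+|f|\sin\theta+\int\gamma\theta_\gamma\,dH.\tag{19}$$

The number $f$ is not real. Indeed, $f<0$ would give $\kappa=1$ in (18), while $f>0$ would give $\kappa=H((f,\infty))$ and hence $f\in(\gamma_l,\gamma_{l+1})$. But $\mathrm{Im}\,\Phi(f(z))>0$ on $\mathbb C^+$ implies, by continuity, that $\int\gamma^2|f-\gamma|^{-2}dH\le1$. This contradicts $\nu>1$.

The limiting density is therefore positive at $x$, and $\hat\lambda_l\to x$. For fixed $z\in\mathbb C^+$, Haar invariance gives $\mathbb E|g_N-g_0|^2=O(1/N)$. By (17) and Stieltjes inversion, both $\chi_0$ and $\chi_N$ converge weakly in probability to $\pi^{-1}\arg f(\cdot)$ on $(0,\infty)$. They are bounded by one and supported in $[0,\hat\lambda_M]$, and $\hat\lambda_M$ is bounded in $L^2$. Hence $Z_0$ and $Z_N$ converge to $Z$ in $L^1$. By exchangeability, so does $N^{-1}\sum_{j\ge1} Z_j$. Both limits in b) thus equal
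$$B=Z-\int_{\gamma>\gamma_l}\gamma\,dH.$$

It remains to prove that $B>0$. Rescale $R$ so that $|f|=1$, and put $Q(\gamma)=|e^{\mathrm i\theta}-\gamma|^2$. The imaginary parts of $x=\Phi(f)$ and $x/f=\Phi(f)/f$ give
$$1=\int\frac{\gamma^2}{Q}\,dH,\qquad x=\int\frac{\gamma}{Q}\,dH.$$
Subtracting (18) from (19) now yields $\pi(Z-\kappa)=\int h\,dH$, where
$$h(\gamma)=(\gamma-1)\arg(e^{\mathrm i\theta}-\gamma)+\theta-(\theta-\sin\theta)\frac{\gamma(\gamma+1)}{Q(\gamma)}.\tag{20}$$
In the original scale, this reads
$$B=\int\Big[\frac{|f|}{\pi}\,h\Big(\frac{\gamma}{|f|}\Big)-(\gamma-|f|)\,1_{\{\gamma>\gamma_l\}}\Big]dH(\gamma).\tag{21}$$

Direct calculation gives $h(0)=h'(0)=0$ and $h(\gamma)-\pi(\gamma-1)\to0$ as $\gamma\to\infty$. It also gives
$$h''(\gamma)=\frac{2(\gamma+1)}{Q^3}\Big[\alpha(\theta)(\gamma-1)^2+2\gamma(1-\cos\theta)(\theta-\sin\theta\cos\theta)\Big],\tag{22}$$
where $\alpha(\theta)=(2+\cos\theta)\sin\theta-(1+2\cos\theta)\theta$. Since $\alpha(0)=0$ and $\alpha'(\theta)=2(\theta-\sin\theta)\sin\theta>0$ on $(0,\pi)$, the function $h$ is strictly convex. It lies strictly above both its tangent at zero and its asymptote, so $h(\gamma)>\pi(\gamma-1)^+$ for $\gamma>0$. The integrand in (21) is therefore positive.

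Finally, the convergence of $Z_N$ and the law of large numbers give $\nabla D_{l,M}(N)/N\to B$ in probability. Hence $\mathbb P(\tau_l\ge N)\to1$. ∎

*Remark 3:* Both coefficients in the bracket of (22) are $O(\theta^5)$. Thus $B=O(\theta^5)$ as long as $|f|$ stays in a compact part of the gap. In the example taken from [1], $\theta\approx0.14$.
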